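# Limits of Algebraic Connectivity for Gradient Consensus in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies periodic averaging in which $m$ agents run $E$ rounds of consensus on their gradients before each local update. Xu, Li, Zhao and Zhang state that consensus multiplies the drift term of the error bound by $\lambda^{2E}$, where $\lambda=1-\epsilon\mu_2$ is set by the interaction step size $\epsilon$ and the algebraic connectivity $\mu_2$. We ask for the best guarantee that $\lambda$ can give. We keep their stochastic gradient model and step-size ranges, with independent noise and equally fast agents. For the average model, we prove a bound with exponent $2E-\frac12$ on every network, up to an absolute constant. For $E=1$ and $E=2$ this exponent is optimal, and the stated bound fails by worst-case factors of $\Theta(m^{1/4})$ and $\Theta(m^{1/8})$, respectively. For the worst local model and every fixed $E\ge2$, the optimal exponent is $2E-1$ and the corresponding factor is $\Theta(m^{1/(4E)})$. The optimal exponent for the average model with $E\ge3$ remains open.

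**Index Terms**—Federated Learning, Consensus Algorithm, Algebraic Connectivity, Lower Bounds, One-Sided Expanders

## I. Introduction

Federated learning lets a group of agents train one policy from experience that they gather separately. Since uploads to a server are expensive, the agents usually take several local steps between two averaging operations. Their models drift apart during these steps, and the drift raises the final error. Cheap device-to-device links can be used to reduce it.

For federated reinforcement learning, Xu et al. [1] proposed to apply the consensus algorithm [2] to the local gradients. Analyses of such methods normally use a spectral radius of the mixing matrix [3], [4]. The distinctive feature of [1, Theorem 1] is that it uses only the algebraic connectivity $\mu_2$. According to that theorem, $E$ rounds with step size $\epsilon$ multiply the drift term by $\lambda^{2E}$, where $\lambda=1-\epsilon\mu_2$. The authors suggest $E=2$ and run experiments with $E=1$ and $E=2$.

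However, $\lambda$ is only the second largest eigenvalue of the mixing matrix, and the permitted step sizes allow negative eigenvalues of much larger magnitude. It is not obvious that these matter. A complete bipartite network can have an eigenvalue close to $-1$, and yet it averages noise almost perfectly. The spectral radius can therefore be very pessimistic. A related observation was made for decentralized stochastic gradient descent in [5].

The closest earlier results come from spectral graph theory and correspond to a single round. Work of Balla, of Ihringer, and of Räty, Sudakov and Tomon, presented together in [6], bounds the second eigenvalue of a dense regular graph in terms of its degree. Elphick and Linz [7] found graphs on $m$ vertices whose squared negative eigenvalues outweigh the squared positive ones by a factor of order $m^{1/4}$. Zhang [8] proved this to be the maximum. Buhai et al. [9] bound the number of large negative eigenvalues through the number of large positive ones. These works do not determine what happens after two or more rounds.

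This paper proves that, up to constants, ignoring the negative eigenvalues costs at most a quarter of a round for the average model and half a round for any local model. We then construct networks on which these losses occur. For the average model they cover $E=1$ and $E=2$, and they show that [1, Theorem 1] is false as stated, even for a strongly convex function of one variable. For the worst local model they cover every $E\ge2$ and every scale of $m$ and $\lambda$. All results concern the stochastic gradient model in which that theorem is stated, with independent noise and equally fast agents.

Section II gives the model and the problem. Section III presents the guarantees, and Section IV presents the networks that limit them. Section V concludes, and the Appendix contains the proofs.

## II. System Model and Problem Formulation

There are $m\ge2$ agents, which minimize a common function $F$. They are the vertices of a graph $G$ with maximum degree $d_{\max}$ and Laplace matrix $\mathbf{La}$. The second smallest eigenvalue of $\mathbf{La}$ is $\mu_2$. We call the pair $(G,\epsilon)$ a *network* and write

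$$W=I-\epsilon\,\mathbf{La},\qquad A=W^E,\qquad \lambda=1-\epsilon\mu_2 .$$

At iteration $s$, agent $l$ computes a stochastic gradient $g_s^{(l)}$ at its local model $\theta_s^{(l)}$. The agents mix these gradients for $E\ge1$ rounds, and the server averages the models every $\tau$ iterations. Let $t_0$ be the largest multiple of $\tau$ not exceeding $k$. With learning rate $\eta>0$ and a fixed initial point $\bar\theta_0$, the method of [1] is

$$\theta_k^{(i)}=\bar\theta_{t_0}-\eta\sum_{s=t_0}^{k-1}\sum_{l=1}^mA_{il}\,g_s^{(l)},\qquad \bar\theta_{k+1}=\bar\theta_k-\frac{\eta}{m}\sum_{l=1}^m g_k^{(l)} .\tag{1}$$

Thus $\bar\theta_k$ is the mean of the local models. We let every agent compute a gradient at every iteration, so none of our lower bounds is caused by slow agents.

We measure performance by the worst-case error floors of the average model and of the local models:

$$\Psi_{\rm avg}=\sup\ \limsup_{K\to\infty}\frac1K\sum_{k<K}\mathbb E\|\nabla F(\bar\theta_k)\|^2,$$

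$$\Psi_{\rm loc}=\sup\ \max_i\ \limsup_{K\to\infty}\frac1K\sum_{k<K}\mathbb E\|\nabla F(\theta^{(i)}_k)\|^2 .$$

Here $K$ runs through multiples of $\tau$. The suprema range over all objectives, initial points and gradient distributions that satisfy Assumption 1 below with given constants $L,\beta,\sigma$. Only the average model is analyzed in [1]. We include the local models because they are the policies with which the agents act.

Define

$$\Psi(x)=\frac{\eta L\sigma^2}{m}+\eta^2L^2\sigma^2\tau\,x .\tag{2}$$

Letting $K\to\infty$ in [1, Theorem 1] would give $\Psi_{\rm avg}\le\frac32\Psi(\lambda^{2E})$ for $\tau\ge2$. For each of the two floors and each fixed $E$, we study two quantities.

1. An exponent $\kappa>0$ is *valid* if the floor is at most $C\,\Psi(\lambda^\kappa)$ for all admissible networks and parameters, where $C$ depends only on $E$ and $\kappa$. The *optimal exponent* is the supremum of the valid ones.
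2. The *loss* $R(M)$ is the supremum of the floor divided by $\Psi(\lambda^{2E})$, over all admissible parameters and networks with at most $M$ agents.

Networks and parameters are admissible if they satisfy Assumptions 2 and 3 below.

## III. Algebraic Connectivity in Periodic Averaging

We use the assumptions of [1]. We make independence across agents explicit, since the term $\sigma^2/m$ relies on it, and we exclude the degenerate cases $\tau=1$ and $\sigma=0$.

**Assumption 1 (A1).** *The function $F$ is $L$-smooth and bounded below by $F_{\inf}$. Given the past, the $m$ gradients of an iteration are independent and unbiased. The variance of $g_k^{(i)}$ is at most $\beta\|\nabla F(\theta_k^{(i)})\|^2+\sigma^2$.*

**Assumption 2 (A2).** *The graph $G$ is simple, undirected and connected, and $0<\epsilon<1/(d_{\max}+1)$.*

**Assumption 3 (A3).** *We have $\tau\ge2$, $\sigma>0$, and*

$$\eta L\Big(1+\frac\beta m\Big)+2\eta^2L^2\tau\beta+\eta^2L^2\tau(\tau+1)\le1 .\tag{3}$$

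Under A2, the matrix $W$ is symmetric and stochastic, and $\lambda<1$ is its second largest eigenvalue. Also $\lambda>0$, because $\operatorname{tr}W>m/(d_{\max}+1)\ge1$.

Consensus multiplies the variance of independent, equal-variance noise at agent $i$ by

$$p_i=\sum_lA_{il}^2=(W^{2E})_{ii}.$$

Let $\bar p$ and $p_{\max}$ be the mean and the maximum of the $p_i$. We write $\asymp$ for equality up to absolute constant factors.

**Theorem 1 (T1).** *Under A1–A3, if $\tau$ divides $K$, then*

$$\frac1K\sum_{k<K}\mathbb E\|\nabla F(\bar\theta_k)\|^2\le\frac{2[F(\bar\theta_0)-F_{\inf}]}{\eta K}+\frac{\eta L\sigma^2}{m}+\eta^2L^2\sigma^2(\tau-1)\Big(\bar p-\frac1m\Big).\tag{4}$$

*Moreover, $\Psi_{\rm loc}\asymp\Psi(p_{\max})$. If all $p_i$ are equal, then also $\Psi_{\rm avg}\asymp\Psi(\bar p)$. The lower bounds already hold for strongly convex functions of one variable with additive Gaussian noise.*

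*Remarks:* The proof is in Appendix A. The upper bound follows the analysis of Wang and Joshi [4]. The lower bound for the average model uses a piecewise quadratic, as in the lower bounds for local updates in [10], [11]. If no eigenvalue of $W$ is below $-\lambda$, then $\bar p-1/m\le\lambda^{2E}$, and (4) recovers the bound of [1]. The next theorem needs no such condition.

**Theorem 2 (T2).** *Under A2, for every $E\ge1$,*

$$p_{\max}\le\frac2m+2\lambda^{2E}+\sqrt{\frac{\lambda^{2E-1}}{m}},\tag{5}$$

$$\bar p\le\frac3m+\lambda^{2E}+\lambda^{2E-1/2}.\tag{6}$$

*Remarks:* The proof is in Appendix B. For $E=1$ and regular graphs, these inequalities are essentially those of [6]. We borrow both of the tools used there, namely nonnegative odd moments and entrywise squares of positive semidefinite matrices (see also [9]).

Together, (4) and (6) repair the bound of [1] in our setting. It suffices to replace $\lambda^{2E}$ by $\lambda^{2E}+\lambda^{2E-1/2}+2/m$. The result can be much stronger than a spectral-radius bound. On $K_{n,n}$ with $\epsilon=1/(n+2)$, it gives a drift factor of $O(1/m)$ after one round, although $W$ has the eigenvalue $-(n-2)/(n+2)$.

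T2 also shows where a counterexample must lie. The bound of [1] is correct up to a constant whenever $\lambda\le m^{-2/(4E-1)}$ or $\lambda\ge m^{-1/(2E+1)}$.

## IV. Worst-Case Network Results

Let $\mathcal B_i$ be the set of agents within $E$ hops of agent $i$. Row $i$ of $A$ sums to one and vanishes outside $\mathcal B_i$. By the Cauchy–Schwarz inequality,

$$p_i\ge1/|\mathcal B_i| .\tag{7}$$

We therefore look for networks with very large algebraic connectivity and unexpectedly small neighborhoods.

Let $q$ be a prime power. For a matrix $X$ over $\mathbb F_{q^2}$, let $X^*$ be its transpose with every entry raised to the power $q$. The matrix is *Hermitian* if $X^*=X$. We define the agents as follows.

- For $E=1$, they are the Hermitian $2\times2$ matrices.
- For $E=2$, they are the Hermitian $3\times3$ matrices of trace zero.

In both cases, two agents are linked when their difference is $xx^*$ for a nonzero vector $x$. The graph is regular of some degree $d$, and we take $\epsilon=1/(d+2)$.

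**Theorem 3 (T3).** *For $E\in\{1,2\}$ and every prime power $q\ge3$, this network is vertex-transitive, satisfies A2, and has*

$$m=q^{4E},\qquad\lambda\le\frac6{q^2},\qquad|\mathcal B_i|\le\frac{3m}q .$$

*In particular, all $p_i$ are equal and at least $q/(3m)$, whereas $\lambda^{2E}=O(1/m)$.*

*Remarks:* The proof is in Appendix C. The underlying geometry is classical. The first graph is a Hermitian forms graph [12, Sec. 9.5], whose spectrum has the same shape as that of the example in [7]. The generators of the second are the matrices underlying Kantor's unitary ovoids [13], and its eigenvalues correspond to Kestenband's intersection numbers for Hermitian curves [14]. Our contribution is that this graph attains both (5) and (6) for two rounds, up to constants. The trace condition is essential, since it removes a factor $q$ from $m$ while keeping $\lambda=O(q^{-2})$.

The second graph also settles the fourth-power version of the problem in [7], [8]. Let $\mathcal E_j^+$ and $\mathcal E_j^-$ be the sums of the $j$th absolute powers of the positive and negative adjacency eigenvalues. Odd traces are nonnegative, so every graph on $m$ vertices satisfies

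$$\mathcal E_4^-\le(\mathcal E_3^-\mathcal E_5^-)^{1/2}\le(\mathcal E_3^+\mathcal E_5^+)^{1/2}\le m^{1/8}\mathcal E_4^+ .$$

For our graph, the argument for (7) gives $\mathcal E_4^++\mathcal E_4^-\ge d^4q/3$. Appendix C gives $\mathcal E_4^+\le d^4+m(3q^2)^4=O(d^4)$. Hence the order $m^{1/8}$ is attained.

For the local models, a single agent with a small neighborhood is enough. We place it at the root of a tree whose leaves are attached to one independent set of an expander.

**Theorem 4 (T4).** *Let $E\ge2$ and $m_0\ge2$ be integers, and let $0<\lambda_0<1$. There is a network satisfying A2 with $m_0\le m\le12^{2E}m_0$, with $\lambda\le\lambda_0$, and with*

$$p_{\max}\ge12^{-2E}\max\Bigg\{\frac1{m_0},\ \sqrt{\frac{\lambda_0^{2E-1}}{m_0}},\ \lambda_0^{2E}\Bigg\}.\tag{8}$$

*Remarks:* The proof is in Appendix D. It shows that (5) is sharp at every scale of $m$ and $\lambda$, up to a factor depending only on $E$.

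In T3, and in T4 when the middle term dominates, the lower bound on $p_i$ comes from (7). That inequality holds for every $E$-round linear mixing rule whose rows sum to one. Other weights, other step sizes, or Chebyshev acceleration therefore cannot bring the variance factor below these bounds.

**Theorem 5 (T5).** *Under A1–A3, the optimal exponents and the losses are as in Table I, for fixed $E$ and $M\to\infty$. The exact exponents in the table, and the exponent $2E-\frac12$ for the average model, are valid with an absolute constant.*

**Table I. Guarantees obtainable from algebraic connectivity**

| Model | Rounds | Optimal exponent | Loss $R(M)$ |
|---|---|---|---|
| Average | $E=1$ | $3/2$ | $\Theta(M^{1/4})$ |
| Average | $E=2$ | $7/2$ | $\Theta(M^{1/8})$ |
| Average | $E\ge3$ | in $[2E-\frac12,\,2E]$ | $O(M^{1/(4E)})$ |
| Worst local | $E=1$ | $3/2$ | $\Theta(M^{1/4})$ |
| Worst local | $E\ge2$ | $2E-1$ | $\Theta(M^{1/(4E)})$ |

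*Remarks:* The proof is in Appendix E. The first two rows show that no change of constants can make [1, Theorem 1] true. Our counterexamples are asymptotic in $m$, and they do not call the small-scale experiments of [1] into question.

One extra round is always a sufficient remedy. With $E+1$ rounds, both floors are $O(\Psi(\lambda^{2E}))$. In the utility function of [1], this multiplies the device-to-device cost by $(E+1)/E$ and leaves the other costs unchanged.

## V. Conclusions

This paper has examined how much algebraic connectivity alone says about gradient consensus. Under A1–A3, it controls the drift of the average model with exponent $2E-\frac12$, and this is optimal for one and two rounds. For every $E\ge2$, it controls the drift of the worst local model with optimal exponent $2E-1$.

We have not determined the exponent for the average model when $E\ge3$. To prove $2E-\frac12$ optimal, it would suffice to find vertex-transitive networks with $m=\Theta(q^{4E})$, $\lambda=O(q^{-2})$ and $|\mathcal B_i|=O(m/q)$ for arbitrarily large $q$. We leave their existence to future work.

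## Appendix

Throughout, $J=\mathbf 1\mathbf 1^{\mathsf T}/m$. Condition (3) implies $\eta L\tau\le1$.

### A. Proof of T1

Let $\zeta_k^{(i)}=g_k^{(i)}-\nabla F(\theta_k^{(i)})$. By A1, these vectors are orthogonal in mean square across agents and iterations. Put

$$Q_k=\mathbb E\|\nabla F(\bar\theta_k)\|^2,\qquad S_k=\frac1m\sum_i\mathbb E\|\nabla F(\theta_k^{(i)})\|^2 .$$

Let $V_k$ and $U_k$ be the mean and the maximum over $i$ of $\mathbb E\|\theta_k^{(i)}-\bar\theta_k\|^2$.

The symmetric matrix $D=A-J$ has operator norm at most one. Its $i$th row has sum zero, absolute sum at most two, and squared norm $p_i-1/m\le1$. By (1),

$$\theta_k^{(i)}-\bar\theta_k=-\eta\sum_{s=t_0}^{k-1}\sum_lD_{il}\big[\zeta_s^{(l)}+\nabla F(\theta_s^{(l)})\big].\tag{9}$$

*1) Upper bound for the average model.* Let $h=\bar p-1/m$ and $j=k-t_0$. Split (9) using $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$. Apply orthogonality to the noise and the Cauchy–Schwarz inequality to the gradients. This gives

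$$V_k\le2\eta^2\sum_{s=t_0}^{k-1}\big[h\sigma^2+(\beta+j)S_s\big].$$

Summing over $k$,

$$\sum_{k<K}V_k\le K\eta^2(\tau-1)h\sigma^2+\eta^2\tau(2\beta+\tau)\sum_{k<K}S_k .\tag{10}$$

The mean of the $m$ stochastic gradients has second moment at most $S_k+(\beta S_k+\sigma^2)/m$. Smoothness and the identity $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ therefore give

$$Q_k\le\frac2\eta\mathbb E[F(\bar\theta_k)-F(\bar\theta_{k+1})]+\frac{\eta L\sigma^2}m+L^2V_k-\Big[1-\eta L\Big(1+\frac\beta m\Big)\Big]S_k .$$

Sum over $k$ and insert (10). By (3), the coefficient of $\sum_kS_k$ is nonpositive. This proves (4), and hence $\Psi_{\rm avg}\le\Psi(\bar p)$.

*2) Upper bound for the local models.* For every agent,

$$\mathbb E\|\nabla F(\theta_s^{(l)})\|^2\le2Q_s+2L^2U_s .\tag{11}$$

The rows of $D$ sum to zero, so we may subtract $\nabla F(\bar\theta_s)$ from each gradient in (9). The gradient part of (9) then has root mean square at most $2\eta L\sum_{s=t_0}^{k-1}\sqrt{U_s}$. Bounding the noise part with (11), we obtain

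$$U_k\le2\eta^2\tau\sigma^2p_{\max}+4\eta^2\beta\sum_{s=t_0}^{t_0+\tau-1}Q_s+\eta^2L^2(4\beta+8\tau)\sum_{s=t_0}^{k-1}U_s .$$

By (3), the last coefficient is at most $8/\tau$. Induction within the period bounds $U_k$ by $(1+8/\tau)^\tau\le e^8$ times the sum of the first two terms. Since $2\eta^2L^2\tau\beta\le1$,

$$\frac{L^2}K\sum_{k<K}U_k\le2e^8\Big(\eta^2L^2\sigma^2\tau p_{\max}+\frac1K\sum_{k<K}Q_k\Big).$$

With (4) and (11), this gives $\Psi_{\rm loc}=O(\Psi(p_{\max}))$.

*3) Lower bounds from a quadratic.* From now on the parameter is a scalar, $\bar\theta_0=0$, and the $\zeta_k^{(i)}$ are independent $N(0,\sigma^2)$ variables. This noise satisfies A1 for every $\beta\ge0$. Write $\theta_k,\zeta_k\in\mathbb R^m$ for the vectors of local models and noises.

Take $F(\theta)=L\theta^2/2$. Then $\bar\theta_{k+1}=(1-\eta L)\bar\theta_k-\frac\eta m\sum_i\zeta_k^{(i)}$, so

$$Q_k\to\frac{\eta L\sigma^2}{m(2-\eta L)} .$$

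For this function $S_k\ge Q_k$. Hence both floors are at least $\eta L\sigma^2/(2m)$.

Within a period, $\theta_{k+1}=(I-\eta LA)\theta_k-\eta A\zeta_k$. The eigenvalues of $I-\eta LA$ are at least $1-1/\tau$. For $0\le j<\tau$, the covariance of $\theta_{t_0+j}$ given $\bar\theta_{t_0}$ is thus

$$\eta^2\sigma^2\sum_{s<j}(I-\eta LA)^{2s}A^2\succeq e^{-2}\eta^2\sigma^2jA^2 .$$

The mean of $j$ over a period is at least $\tau/4$. Therefore $\Psi_{\rm loc}\ge\eta^2L^2\sigma^2\tau p_{\max}/(4e^2)$, which completes the proof that $\Psi_{\rm loc}\asymp\Psi(p_{\max})$.

*4) Lower bound for the average model.* Suppose that all $p_i$ equal $\bar p$. Choose $F$ with

$$F'(\theta)=\frac L4\theta+\frac L8|\theta| .$$

This function is $L/8$-strongly convex and $3L/8$-smooth. For a random vector $X\in\mathbb R^m$, let $\|X\|_*=\frac1m\sum_i\mathbb E|X_i|$. Multiplication by $A$ does not increase this norm. By (1), the numbers $w_k=-\mathbb E\bar\theta_k$ satisfy

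$$w_{k+1}=\Big(1-\frac{\eta L}4\Big)w_k+\frac{\eta L}8\|\theta_k\|_*,\qquad w_0=0 .\tag{12}$$

Fix a period, and let $y_0=\bar\theta_{t_0}$ and $y_{j+1}=y_j-\eta F'(y_j)$. For $0\le j<\tau$, define

$$\xi_j=-\eta\sum_{s<j}A\zeta_{t_0+s},\qquad r_j=\theta_{t_0+j}-y_j\mathbf 1-\xi_j,\qquad \nu_j=\|\xi_j\|_*=\eta\sigma\sqrt{2j\bar p/\pi}.$$

With $F'$ applied entrywise, $r_j=-\eta\sum_{s<j}A[F'(\theta_{t_0+s})-F'(y_s)\mathbf 1]$. Consequently

$$\|r_j\|_*\le\frac{3\eta L}8\sum_{s<j}\big(\nu_s+\|r_s\|_*\big).$$

Since $\nu_j$ is increasing, induction gives

$$\|r_j\|_*\le\big[(1+3\eta L/8)^j-1\big]\nu_j\le(e^{3/8}-1)\nu_j\le\nu_j/2 .$$

The vector $\xi_j$ is symmetric and independent of $y_j$, so $\|y_j\mathbf 1+\xi_j\|_*\ge\nu_j$. Hence $\|\theta_{t_0+j}\|_*\ge\nu_j/2$.

It follows that $w_k\ge\tilde w_k\ge0$, where $\tilde w_k$ solves (12) with $\nu_{k\bmod\tau}/2$ in place of $\|\theta_k\|_*$. The sequence $\tilde w_k$ is bounded. Summing its recursion and using $\sqrt j\ge j/\sqrt{\tau-1}$ gives

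$$\lim_{K\to\infty}\frac1K\sum_{k<K}\tilde w_k=\frac1{4\tau}\sum_{j<\tau}\nu_j\ge\frac{\eta\sigma}8\sqrt{\frac{2(\tau-1)\bar p}\pi}.$$

Finally, $|F'(\theta)|\ge L|\theta|/8$, so $Q_k\ge L^2w_k^2/64$. By Jensen's inequality,

$$\Psi_{\rm avg}\ge\frac{\eta^2L^2\sigma^2(\tau-1)\bar p}{2048\pi}.$$

With parts 1 and 3, this proves $\Psi_{\rm avg}\asymp\Psi(\bar p)$. ∎

### B. Proof of T2

Write $W=P-N$, where $P,N\succeq0$ are the positive and negative spectral parts. Then $PN=0$, $\|N\|\le1$, and $P^j\preceq J+\lambda^jI$ for all $j\ge1$. For odd $j$, the matrix $W^j=P^j-N^j$ has nonnegative entries. Thus

$$(N^j)_{ii}\le\frac1m+\lambda^j\qquad(j\text{ odd}).\tag{13}$$

The Cauchy–Schwarz inequality in an eigenbasis gives

$$\big[(N^{2E})_{ii}\big]^2\le\Big(\frac1m+\lambda^{2E-1}\Big)\Big(\frac1m+\lambda^{2E+1}\Big)=\Big(\frac1m+\lambda^{2E}\Big)^2+\frac{\lambda^{2E-1}(1-\lambda)^2}m .$$

Taking square roots and adding $(P^{2E})_{ii}\le1/m+\lambda^{2E}$ proves (5).

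For (6), put $Y=N^{2E-1}$ and $\omega=\operatorname{tr}N^{2E}=-\sum_{i,l}W_{il}Y_{il}$. The entries of $W$ are nonnegative and sum to $m$, so

$$\omega^2\le m\sum_{i,l}W_{il}Y_{il}^2 .$$

The matrix $(Y_{il}^2)$ is positive semidefinite by the Schur product theorem. Since $W\preceq J+\lambda I$,

$$\omega^2\le\sum_{i,l}Y_{il}^2+\lambda m\sum_iY_{ii}^2\le\omega+\lambda\big(1+m\lambda^{2E-1}\big)^2 .$$

The last step uses (13) and $\operatorname{tr}N^{4E-2}\le\operatorname{tr}N^{2E}$. Solving the quadratic inequality gives

$$\omega\le1+\sqrt\lambda\,(1+m\lambda^{2E-1})\le2+m\lambda^{2E-1/2}.$$

Now (6) follows from $m\bar p=\operatorname{tr}P^{2E}+\omega\le1+m\lambda^{2E}+\omega$. ∎

### C. Proof of T3

Let $n=E+1$. The Hermitian $n\times n$ matrices form an $\mathbb F_q$-space of dimension $n^2$, on which the pairing $\operatorname{tr}(BX)$ is nondegenerate. The agents form a subspace $\mathcal V$ of dimension $4$ or $8$, so $m=q^{4E}$.

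The norm $z\mapsto z^{q+1}$ maps $\mathbb F_{q^2}^\times$ onto $\mathbb F_q^\times$ with fibers of size $q+1$. Hence the set of nonzero matrices $xx^*$ is closed under negation, and each of them arises from exactly $q+1$ vectors. The graph is therefore a simple undirected Cayley graph of $\mathcal V$. In particular, it is vertex-transitive.

*1) Spectrum.* Fix a nontrivial additive character $\chi$ of $\mathbb F_q$. Every character of $\mathcal V$ has the form $X\mapsto\chi(\operatorname{tr}BX)$ with $B$ Hermitian. The characters form an eigenbasis of the adjacency matrix, with eigenvalues

$$\alpha(B)=\frac1{q+1}\sum_{x\ne0,\ xx^*\in\mathcal V}\chi(x^*Bx).$$

For $b\in\mathbb F_q^\times$ we have $\sum_{z}\chi(bz^{q+1})=1-(q+1)=-q$. Diagonalizing the Hermitian form gives

$$\sum_{x\in\mathbb F_{q^2}^n}\chi(x^*Bx)=q^{2n}(-q)^{-\operatorname{rank}B}.\tag{14}$$

For $E=1$, the ranks $0,1,2$ give the eigenvalues

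$$d=(q-1)(q^2+1),\qquad-(q^2-q+1),\qquad q-1 .$$

For $E=2$, the condition $xx^*\in\mathcal V$ means $x^*x=0$. Its indicator is $q^{-1}\sum_{c\in\mathbb F_q}\chi(-cx^*x)$. By (14),

$$(q+1)\alpha(B)+1=-q^2\sum_{c\in\mathbb F_q}(-q)^{\dim\ker(B-cI)} .$$

The trivial character corresponds to scalar $B$ and gives $d=(q-1)(q^3+1)$. For nonscalar $B$, let $n_j$ count the $c\in\mathbb F_q$ with $\dim\ker(B-cI)=j$. The sum over $c$ then equals $q-(q+1)n_1+(q^2-1)n_2$. A $3\times3$ matrix has at most three eigenvalues, so $n_1\le3$ and

$$\alpha(B)=q^2n_1-q^2(q-1)n_2-(q^2-q+1)\le2q^2+q-1 .$$

With $\epsilon=1/(d+2)$, the eigenvalues of $W$ are $(\alpha(B)+2)/(d+2)$. Hence

$$\lambda\le\frac{q+1}{q^3/2}\quad(E=1),\qquad\qquad\lambda\le\frac{2q^2+q+1}{q^4/2}\quad(E=2).$$

In both cases $\lambda\le6/q^2<1$. This also shows that the graph is connected.

*2) Neighborhoods.* A matrix within $E$ hops of zero has rank at most $E<n$, so its determinant vanishes. The determinant is a polynomial of degree $n\le3$ in the coordinates of $\mathcal V$. It is not the zero polynomial, because $\mathcal V$ contains the identity when $E=1$, and contains

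$$\begin{pmatrix}1&1&0\\1&0&0\\0&0&-1\end{pmatrix}$$

when $E=2$. By the Schwartz–Zippel lemma, it vanishes on at most a fraction $3/q$ of $\mathcal V$. Transitivity gives $|\mathcal B_i|\le3m/q$ for every $i$, and (7) completes the proof. ∎

### D. Proof of T4

Suppose first that the middle term in (8) is not the largest. Take the complete graph on $m_0$ vertices with $\epsilon=(1-\lambda_0)/m_0$. Then $\lambda=\lambda_0$, and every agent has

$$p_i=\frac1{m_0}+\Big(1-\frac1{m_0}\Big)\lambda_0^{2E}\ge\max\Big\{\frac1{m_0},\lambda_0^{2E}\Big\}.\tag{15}$$

In the remaining case, $z=(m_0\lambda_0^{2E-1})^{1/2}$ lies in $[1,1/\lambda_0]$. Define the integers

$$u=\lceil z\rceil,\quad v=\Big\lceil\frac{10}{\lambda_0u}\Big\rceil,\quad q=uv,\quad d=q^2,\quad t=qv,\quad n=\frac{d^{E-1}}v .$$

They satisfy $z\le u\le2z$, $\ 10/\lambda_0\le q\le12/\lambda_0$, and $ut=d$.

An $r$-covering of a graph replaces each vertex by $r$ copies and each edge by a perfect matching between the corresponding copies. Vectors that are constant on the copies of each vertex carry the spectrum of the original graph. The other eigenvalues are called new. We use the following result of Hall, Puder and Sawin [15, Theorem 1.2].

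> For every $r$, every finite connected loopless graph has an $r$-covering whose new adjacency eigenvalues are at most the spectral radius of its universal covering tree.

A tree of maximum degree $\Delta\ge2$ has spectral radius at most $2\sqrt{\Delta-1}$. Both coverings below can therefore be chosen with all new eigenvalues at most $2q$.

*1) Construction.* The network has three pieces.

- The *core* is a $un$-covering of the complete $(u+1)$-partite graph with parts of size $t$. It is $d$-regular, and each of its $u+1$ parts has $tun=dn=uq^{2E-1}$ vertices. Let $Z$ be one part.
- The *tree* is disjoint from the core. It has depth $E-1$, and each internal vertex has $d$ children. Its set $\Lambda$ of leaves has size $d^{E-1}=vn$.
- The *bridge* is an $n$-covering of $K_{v,d}$. We identify its $vn$ vertices of degree $d$ with $\Lambda$, and its $dn$ vertices of degree $v$ with $Z$.

The resulting graph is simple, and all its degrees lie in $[d,d+v]$. We take $\epsilon=1/(d+v+2)$.

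*2) Algebraic connectivity.* Let $x$ be a unit vector whose entries on the core sum to zero. Put

$$a=|Z|^{-1/2}\sum_{i\in Z}x_i,\qquad b=|\Lambda|^{-1/2}\sum_{i\in\Lambda}x_i .$$

We bound the adjacency quadratic form of each piece at $x$.

In the core, the vectors that are constant on each part form an invariant subspace. The adjacency matrix acts on its zero-sum members as multiplication by $-t$. The projection of $x$ onto this subspace has sum zero and squared norm at least $a^2$. On the orthogonal complement, every eigenvalue is zero or new. The core thus contributes at most $-ta^2+2q$.

In the bridge, the vectors that are constant on each side form an invariant subspace, which contributes $2\sqrt{dv}\,ab$. Every other eigenvalue is zero or new. The bridge thus contributes at most $2\sqrt{dv}\,ab+2q$.

The tree has maximum degree at most $d+1$, so it contributes at most $2q$.

The negative term from the core absorbs the large term from the bridge:

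$$2\sqrt{dv}\,ab-ta^2\le\frac{dv}t\,b^2=qb^2\le q .$$

The total is at most $7q$. Hence $x^{\mathsf T}\mathbf{La}\,x\ge d-7q$ for all unit vectors in a hyperplane. By the Courant–Fischer theorem, $\mu_2\ge d-7q>0$. The graph is therefore connected, and

$$\lambda\le\frac{7q+v+2}{d+v+2}\le\frac{10}q\le\lambda_0 .$$

*3) Size and variance factor.* The tree has at most $2q^{2E-2}\le|Z|$ vertices. Thus

$$m_0\le u^2q^{2E-1}\le m\le(u+2)|Z|\le3u^2q^{2E-1}\le12^{2E}m_0 .$$

The vertices within $E$ hops of the root are those of the tree and of $Z$. By (7),

$$p_{\max}\ge\frac1{2uq^{2E-1}}\ge\frac{(\lambda_0/12)^{2E-1}}{4z}\ge12^{-2E}\sqrt{\frac{\lambda_0^{2E-1}}{m_0}} .\qquad∎$$

### E. Proof of T5

*1) Upper bounds.* Since $\eta L\tau\le1$, we have $\Psi(c/m+cx)\le(1+c)\Psi(x)$ for all $c,x\ge0$. By T1, it is enough to bound $\bar p$ and $p_{\max}$ by multiples of $1/m+\lambda^\kappa$.

Inequality (6) shows that $2E-\frac12$ is valid for the average model. Inequality (5), together with $2\sqrt{\lambda^{2E-1}/m}\le\lambda^{2E-1}+1/m$, shows that $2E-1$ is valid for the local models.

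When $E=1$, we have $p_i=W_{ii}^2+\epsilon(1-W_{ii})$ and $\epsilon<W_{ii}\le1/m+\lambda$. Hence $\epsilon\le p_i\le\epsilon+(1/m+\lambda)^2$, and so $p_{\max}\le\bar p+(1/m+\lambda)^2$. By (6), the exponent $3/2$ is then valid for the local models as well. All the constants so far are absolute.

For the losses, put $\delta=1/(4E)$ and observe that

$$\sqrt{\lambda^{2E-1}/m}=m^{\delta}\,(\lambda^{2E})^{1/2-\delta}\,(1/m)^{1/2+\delta}\le m^\delta\big(\lambda^{2E}+1/m\big).$$

By (5) and $\bar p\le p_{\max}$, both losses are $O(M^{\delta})$.

*2) Lower bounds.* Take any $\tau\ge2$, with $\beta=0$ and $\eta L\tau=1/2$. Then (3) holds, and $\Psi(x)=\eta L\sigma^2(1/m+x/2)$.

For $E\in\{1,2\}$, use the networks of T3. By T1, both floors are $\Omega(\eta L\sigma^2q^{1-4E})$. On the other hand,

$$\Psi(\lambda^\kappa)=O\big(\eta L\sigma^2(q^{-4E}+q^{-2\kappa})\big).$$

The ratio is unbounded for every $\kappa>2E-\frac12$, and it is $\Omega(q)$ for $\kappa=2E$. Taking $q$ to be the largest power of two with $q^{4E}\le M$ gives $R(M)=\Omega(M^{1/(4E)})$.

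For the local models with $E\ge2$, apply T4 with $\lambda_0=m_0^{-1/\kappa}$. Then $1/m+\lambda^\kappa\le2/m_0$, and T1 gives

$$\frac{\Psi_{\rm loc}}{\Psi(\lambda^\kappa)}=\Omega\Big(m_0^{\frac12-\frac{2E-1}{2\kappa}}\Big).$$

This is unbounded for every $\kappa>2E-1$. Taking $\kappa=2E$ and $m_0=\lfloor12^{-2E}M\rfloor$ gives $R(M)=\Omega(M^{1/(4E)})$.

Finally, the complete graphs in (15), with $\lambda_0=m_0^{-1/\kappa}$, have equal $p_i\ge m_0^{-2E/\kappa}$. By T1, no $\kappa>2E$ is valid for the average model. ∎

## References

[1] X. Xu, R. Li, Z. Zhao, and H. Zhang, "Communication-efficient consensus mechanism for federated reinforcement learning," arXiv:2201.12718, 2022.

[2] R. Olfati-Saber, J. A. Fax, and R. M. Murray, "Consensus and cooperation in networked multi-agent systems," *Proc. IEEE*, vol. 95, no. 1, 2007.

[3] S. Hosseinalipour et al., "Multi-stage hybrid federated learning over large-scale D2D-enabled fog networks," *IEEE/ACM Trans. Netw.*, vol. 30, no. 4, 2022.

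[4] J. Wang and G. Joshi, "Cooperative SGD: A unified framework for the design and analysis of local-update SGD algorithms," *J. Mach. Learn. Res.*, vol. 22, 2021.

[5] T. Vogels, H. Hendrikx, and M. Jaggi, "Beyond spectral gap: The role of the topology in decentralized learning," in *Proc. NeurIPS*, 2022.

[6] I. Balla, E. Räty, B. Sudakov, and I. Tomon, "Note on the second eigenvalue of regular graphs," arXiv:2311.07629, 2023.

[7] C. Elphick and W. Linz, "Symmetry and asymmetry between positive and negative square energies of graphs," *Electron. J. Linear Algebra*, vol. 40, 2024.

[8] S. Zhang, "Extremal values for the square energies of graphs," arXiv:2409.15504, 2024.

[9] R.-D. Buhai, Y. Hua, D. Steurer, and A. Vári-Kakas, "Finding colorings in one-sided expanders," arXiv:2508.02825, 2025.

[10] B. Woodworth et al., "Is local SGD better than minibatch SGD?" in *Proc. ICML*, 2020.

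[11] M. Glasgow, H. Yuan, and T. Ma, "Sharp bounds for federated averaging (local SGD) and continuous perspective," in *Proc. AISTATS*, 2022.

[12] A. E. Brouwer, A. M. Cohen, and A. Neumaier, *Distance-Regular Graphs*. Springer, 1989.

[13] W. M. Kantor, "Ovoids and translation planes," *Canad. J. Math.*, vol. 34, 1982.

[14] B. C. Kestenband, "Unital intersections in finite projective planes," *Geom. Dedicata*, vol. 11, 1981.

[15] C. Hall, D. Puder, and W. F. Sawin, "Ramanujan coverings of graphs," *Adv. Math.*, vol. 323, 2018.
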